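\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{Optimal Weight Precision of Shallow Quantized Neural Networks\\
and an Isolation Lemma for Integer Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized neural networks (QNNs) compute with short integers. One hidden layer
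with weights $\pm1$ represents every function of binary inputs, but it fails on
ternary inputs at any width. We determine, up to an absolute constant, how large
the weights must be for $d$ inputs with $q$ levels each. Our results are:
(1)~integer weights up to $\lceil 64q^{(d-1)/(d+1)}\rceil$ represent every
function, weights below $\frac14q^{(d-1)/(d+1)}$ do not, and equally tight bounds
hold for inputs of mixed precision; (2)~in the isolation lemma of Klivans and
Spielman, the factor $q$ can be replaced by $O(q^{(d-1)/(d+1)})$, and this
exponent is optimal; (3)~if the weight levels may be placed freely, exactly
$\min\{q,d\}$ of them are needed. The first result also determines how large the
normal vectors must be for hyperplane sums to determine every function on a box
of lattice points. To our knowledge, this order was known only in the plane.
\end{abstract}

\section{Introduction}
\label{sec:intro}

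Neural networks are often run on hardware that stores inputs and weights as
short integers. The cost of a multiplication grows with the length of its
operands, so the weights should be as short as the task permits. With several
hidden layers, one-bit weights already approximate all Lipschitz
functions~\cite{gunturk,yayla}.

A single hidden layer behaves differently. Yayla, G\"unzel, Ramosaj and
Chen~\cite{yayla} showed that weights $\pm1$ represent every function on
$\{\pm1\}^d$. They give each input a neuron whose weights copy that input, so
that the neuron fires there and nowhere else. They also found four points of
$\{-1,0,1\}^2$ on which all binarized neurons obey the same linear relation.
Hence the precision of the inputs forces some precision of the weights, and
width cannot make up for it.

We ask how much precision is forced. Consider the input space
\begin{equation}\label{eq:box}
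X=\prod_{j=1}^d\{0,1,\dots,q_j-1\},\qquad q_1\ge q_2\ge\dots\ge q_d\ge2,\quad d\ge2 .
\end{equation}
Let $W(X)$ be the least integer $W$ such that one hidden layer with weights in
$\{-W,\dots,W\}$ represents every function on $X$. It is also the least $W$ such
that a function on $X$ is determined by its sums over the hyperplanes with normal
vectors in $\{-W,\dots,W\}^d$. For $d=2$, the order of $W(X)$ follows from a
criterion of Katz~\cite{katz} from 1978. For $d\ge3$ and equal ranges $q_j=q$, we
know of no published upper bound that is sublinear in $q$. We have not seen a
conjectured answer in print either.

\textbf{Our contributions} settle this question for all boxes, and sharpen the
isolation lemma on the way.
\begin{itemize}
\item In Sections~\ref{sec:negative} and~\ref{sec:high} we prove that
\begin{equation}\label{eq:main}
\frac Q4\le W(X)\le\lceil64Q\rceil,\qquad\text{where}\quad
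Q:=\max_{2\le k\le d}\,(q_2q_3\cdots q_k)^{1/(k+1)} .
\end{equation}
The largest range $q_1$ plays no role. For equal ranges, $Q=q^{(d-1)/(d+1)}$. So
$b$-bit inputs need weights of $\frac{d-1}{d+1}b+O(1)$ bits, where the $O(1)$
depends on neither $b$ nor $d$.

\item For equal ranges, every nonempty subset of $X$ has a point that is the
unique maximizer of a linear form with coefficients in
$\{1,\dots,\lceil64Q\rceil\}$. In Section~\ref{sec:random} we show that a random
form with coefficients in $\{1,\dots,m\}$ has a unique maximizer with probability
at least $1-20dQ/m$. The bound of Klivans and Spielman~\cite{klivans} is
$1-O(dq/m)$. Our exponent of $q$ is optimal in every dimension.

\item In Section~\ref{sec:free} we let the weights come from an arbitrary finite
set of reals, and find the least possible size of this set exactly.
\end{itemize}

The upper-bound proofs resemble the copying construction of~\cite{yayla}, which works
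because binary inputs lie on a sphere, and a sphere bends away from its tangent
planes. We use the room left by this bending to replace the tangent direction by
a much shorter integer vector. Section~\ref{sec:related} reviews earlier work,
Section~\ref{sec:model} fixes the model, Section~\ref{sec:low} treats inputs that
are no more precise than the weights, and Section~\ref{sec:conclusion} lists what
remains open.

\section{Related Work}
\label{sec:related}

Earlier work comes from three areas: (i)~quantized networks, (ii)~ridge functions
and discrete tomography, and (iii)~isolation and lattice polytopes. In the first
area, \cite{ding,gunturk,ou} give approximation rates for deep quantized networks,
and \cite{park} studies exact representation in fixed-point arithmetic. The work
closest to ours is~\cite{yayla}, which considers only the hidden weights $\pm1$.

In the second area, it is well known that interpolation by ridge functions is
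obstructed exactly by signed point sets whose projections all
cancel~\cite{braess,ismailov}. Katz~\cite{katz} showed that line sums in pairwise
nonparallel primitive directions $(a_i,b_i)$ determine all functions on a
$q_1\times q_2$ grid if and only if $\sum|a_i|\ge q_1$ or $\sum|b_i|\ge q_2$. This
gives $W(X)=\Theta(q_2^{1/3})$ for $d=2$. The criterion reflects the fact that
cancellation along lines means divisibility of a generating polynomial by a
binomial, which is no longer true for hyperplanes when $d\ge3$. For equal ranges,
inversion of the finite Radon transform~\cite{bolker} gives $W(X)=O(q)$.
Combining it with Dirichlet's approximation theorem gives $O(q^{1-1/d})$, which
still exceeds~\eqref{eq:main} by a power of $q$.

In the third area, the isolation lemma for subsets of $\{0,1\}^d$ is due to
Mulmuley, Vazirani and Vazirani~\cite{mvv}. Klivans and Spielman~\cite{klivans}
extended it to bounded integer vectors. Ta-Shma~\cite{tashma} proved the binary
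case by shifting each weight vector by an optimal point and noting that this map
is injective; see also Faber and Harris~\cite{faber}. Lemmas~\ref{lem:copy}
and~\ref{lem:curved} use that idea. The exponent $(d-1)/(d+1)$ is familiar from
Andrews' bound on the number of vertices of a lattice polytope~\cite{andrews}. It
also governs the convex peeling of grids, whose sharp order in fixed dimension was
conjectured in~\cite{ambrus} and proved by Yan~\cite{yan}. In that setting, Dillon
and Varadarajan~\cite{dillon} use enclosing spheres, and Har-Peled and
Lidick\'y~\cite{harpeled} count short edge directions in the plane, as we do in the
planar case of Theorem~\ref{thm:random}. Finally, Lemma~\ref{lem:spread} is an
overlap estimate of a kind that is standard in metric Diophantine
approximation~\cite{gallagher}. Our proofs do not rely on any of these results.

\section{System Model and Preliminary Results}
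\label{sec:model}

\subsection{System Model}

Vectors are set in bold, and $[m]:=\{1,\dots,m\}$. The input space $X$ is as
in~\eqref{eq:box}, the number $Q$ is as in~\eqref{eq:main}, and $X_k$ is the
product of the first $k$ factors of $X$. A \emph{codebook} is a nonempty finite
set $A\subset\Rbb$. A QNN with one hidden layer and codebook $A$ computes
\begin{equation}\label{eq:net}
\Ocal(\bx)=\sum_{i=1}^Nc_i\,\sigma(\bw^i\cdot\bx-b_i),\qquad
\bw^i\in A^d,\quad b_i,c_i\in\Rbb,
\end{equation}
where $\sigma(t)=1$ for $t>0$ and $\sigma(t)=-1$ otherwise. The width $N$ is
arbitrary. For $A=\{\pm1\}$ this is the model of~\cite{yayla}. The network is fully
connected whenever $0\notin A$, as is the case in our main construction. We call
$A$ \emph{universal} on $X$ if every $f:X\to\Rbb$ has the form~\eqref{eq:net}. The
same terms apply to $X_k$, with weight vectors in $A^k$.

\subsection{Preliminary Results on Cancellation and Isolation}

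Following the usage in tomography, we call $\mu:X\to\Rbb$ a \emph{ghost} for $A$ if
\[
\sum_{\bx\in X:\ \bw\cdot\bx=s}\mu(\bx)=0\qquad
\text{for all }\bw\in A^d\text{ and }s\in\Rbb .
\]
The four-point relation of~\cite{yayla} is, after a translation, a ghost for
$\{\pm1\}$. A vector $\bw$ is \emph{isolating} for a nonempty finite set $S$ if
$\bx\mapsto\bw\cdot\bx$ has a unique maximizer on $S$. Equivalently, some neuron
with weights $\bw$ fires on exactly one point of $S$. The next lemma is the
standard duality.

\begin{lemma}\label{lem:dual}
A codebook $A$ is universal on $X$ if and only if it has no nonzero ghost. Moreover:
\begin{enumerate}
\item[(a)] If $A$ is universal, one fixed hidden layer of width $|X|$ serves for all $f$.
\item[(b)] If $A$ is not universal, there is $f:X\to\{\pm1\}$ such that every
network~\eqref{eq:net} has $f(\bx)\Ocal(\bx)\le0$ at some $\bx\in X$.
\item[(c)] If every nonempty $S\subseteq X$ has an isolating vector in $A^d$, then
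$A$ is universal.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $\bw$, the neurons $\sigma(\bw\cdot\bx-b)$, $b\in\Rbb$, span the functions
on $X$ that depend only on $\bw\cdot\bx$. So the networks form a linear subspace of
$\Rbb^X$ whose orthogonal complement consists of the ghosts. This proves the
equivalence. For (a), choose a basis of $\Rbb^X$ among the neurons. For (b), take a
ghost $\mu\ne0$ and let $f$ agree with the sign of $\mu$ on its support. Then
$\sum_{\bx}|\mu(\bx)|f(\bx)\Ocal(\bx)=0$. For (c), an isolating vector for the
support of a nonzero ghost would give a hyperplane sum with exactly one nonzero term.
\end{proof}

Thus exact representation, approximation and classification all require the same
precision. The first sentence of the proof also holds for the ReLU activation, and
hence so do all our results.

\section{Single Hidden Layer, QNN, Low-Precision Inputs}
\label{sec:low}

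We begin with inputs that have no more levels than the weights. Here the copying
construction only needs a shift.

\begin{lemma}\label{lem:copy}
Let $m\ge q$ and let $S\subseteq\{0,\dots,q-1\}^d$ be nonempty. At least
$(m-q+1)^d$ vectors in $[m]^d$ are isolating for $S$.
\end{lemma}

\begin{proof}
For $\bu\in[m-q+1]^d$, choose $\bx\in S$ maximizing
$\bu\cdot\bx+\frac12\|\bx\|_2^2$, and put $\bw:=\bu+\bx\in[m]^d$. Maximality says that
\begin{equation}\label{eq:slack}
\bw\cdot\bz+\tfrac12\|\bz\|_2^2\le0\qquad\text{whenever }\bx+\bz\in S .
\end{equation}
Hence $\bx$ is the unique maximizer of $\bw$. In particular $\bw$ determines $\bx$
and $\bu$, so different $\bu$ give different $\bw$.
\end{proof}

For universality, coordinates of low precision can be added one at a time.

\begin{lemma}\label{lem:extend}
Let $1\le k<d$. If $A$ is universal on $X_k$ and $|A|\ge q_{k+1}$, then $A$ is
universal on $X$.
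\end{lemma}

\begin{proof}
Since the $q_j$ are nonincreasing, it suffices to pass from $X_k$ to $X_{k+1}$. Let
$\mu$ be a ghost on $X_{k+1}$. Fix $\bw\in A^k$ and $t>0$. The polynomial
\[
\xi\longmapsto\sum_{c=0}^{q_{k+1}-1}
\Big(\sum_{\bx\in X_k}\mu(\bx,c)\,e^{t\bw\cdot\bx}\Big)\xi^c
\]
vanishes at the $|A|$ distinct points $e^{ta}$, $a\in A$. So all its coefficients
vanish, for every $t>0$. Exponentials with distinct exponents are linearly
independent. Therefore each slice $\mu(\cdot,c)$ is a ghost on $X_k$, and $\mu=0$.
\end{proof}

\section{Negative Result: Single Hidden Layer, QNN, Short Weights}
\label{sec:negative}

Short weights produce too few hyperplanes, and a dimension count gives the lower
bound in~\eqref{eq:main}.

\begin{theorem}\label{thm:lower}
If $\{-W,\dots,W\}$ is universal on $X$, then $W\ge Q/4$.
\end{theorem}

\begin{proof}
Clearly $W\ge1$. Let $2\le k\le d$. Setting the last $d-k$ inputs to zero shows
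that the codebook is universal on $X_k$. There are at most $(3W)^k$ weight
vectors. For each of them, $\bw\cdot\bx$ takes at most $kW(q_1-1)+1\le kWq_1$
values on $X_k$. So the networks on $X_k$ form a space of dimension at most
$k3^kW^{k+1}q_1$, and this must be at least $q_1\cdots q_k$. Since
$k3^k\le4^{k+1}$, we get $(4W)^{k+1}\ge q_2\cdots q_k$.
\end{proof}

\begin{remark}
The proof uses only that a neuron is a function of $\bw\cdot\bx$. The bound
therefore holds even if each neuron has its own arbitrary activation function.
\end{remark}

\section{Single Hidden Layer, QNN, High-Precision Inputs}
\label{sec:high}

We now show that the dimension count is tight. Isolation needs only
$\bw\cdot\bz<0$, so the quadratic term in~\eqref{eq:slack} is to spare. The proof
has three parts. Many real directions satisfy an inequality like~\eqref{eq:slack}
(Lemma~\ref{lem:curved}). A slightly perturbed random rational direction is almost
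uniformly distributed, so it is often one of them (Lemma~\ref{lem:spread}).
Removing the perturbation rarely destroys isolation (Lemma~\ref{lem:round}).

\textbf{Setting.} Let $r\ge1$ and $k:=r+1$. We write points of $\Zbb^k$ as
$(x_0,\bx)$ with $\bx\in\Zbb^r$, and consider a nonempty finite set
\begin{equation}\label{eq:S}
S\subset\Zbb\times\prod_{j=1}^r\{0,\dots,p_j-1\}.
\end{equation}
Fix an integer $m\ge2$ and reals $L_1\ge\dots\ge L_r\ge1$, to be chosen later. Put
\[
\Lambda:=\prod_{j=1}^rL_j,\qquad \delta_j:=\frac1{mL_j},\qquad
\varepsilon_j:=\delta_j+\frac{p_j-1}{mL_j^2},\qquad
H(\bz):=\sum_{j=1}^r\frac{z_j^2}{2mL_j^2}.
\]
Let $G$ be the set of all $\bth\in\prod_j(\delta_j/2,\,1-\delta_j/2)$ for which some
$(x_0,\bx)\in S$ satisfies
\begin{equation}\label{eq:curved}
z_0+\bth\cdot\bz+H(\bz)\le0\qquad\text{whenever }(x_0+z_0,\bx+\bz)\in S .
\end{equation}

\begin{lemma}\label{lem:curved}
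If $\varepsilon_j<1$ for all $j$, then $\vol(G)\ge\prod_j(1-\varepsilon_j)$.
\end{lemma}

\begin{proof}
Let $U:=\prod_j(\delta_j/2,\ \delta_j/2+1-\varepsilon_j)$. For $\bu\in U$, let
$(x_0,\bx)\in S$ maximize $x_0+\bu\cdot\bx+H(\bx)$, with ties broken by a fixed order
of $S$. Put $\theta_j:=u_j+x_j/(mL_j^2)$, which lies in
$(\delta_j/2,1-\delta_j/2)$. Expanding $H(\bx+\bz)$ turns maximality
into~\eqref{eq:curved}, so $\bth\in G$.

By~\eqref{eq:curved}, $(x_0,\bx)$ is the unique maximizer of the vector $(1,\bth)$
on $S$. Hence $\bth$ determines $\bx$ and $\bu$. The map $\bu\mapsto\bth$ is
therefore injective. It is a translation on each of finitely many Borel pieces of
$U$, so its image has volume $\vol(U)$.
\end{proof}

\textbf{The random direction.} Draw $(n,\ba)$ uniformly from
\[
\Omega:=\{(n,\ba)\in[m]\times[m]^r:\ a_j\le n\text{ for all }j\}.
\]
Independently, draw $\bv$ uniformly from $\prod_j[-\delta_j/2,\delta_j/2]$, and put
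$\bth:=\ba/n+\bv$. Given $n$, the vector $\ba$ is uniform modulo $n$. Since
$|\Omega|=\sum_{n\le m}n^r\ge m^k/k$, the probability $\pi_n$ of the value $n$ satisfies
\begin{equation}\label{eq:pi}
\pi_n\le\frac km\Big(\frac nm\Big)^r\le\frac{kn}{m^2}.
\end{equation}
Let $\rho$ be the density of $\bth$ modulo $1$ on $[0,1)^r$. We always have
$-\delta_j/2\le\theta_j\le1+\delta_j/2$, so $\bth$ lies in $G$ modulo $1$ only if it
lies in $G$. Thus $\Pr(\bth\in G)=\int_G\rho$.

Fractions $a_1/n$ that are far from reduced form clusters, and we sometimes
discard them. For an integer $K\ge1$, let $\rho^K\le\rho$ be the part of the
density that comes from the event $\gcd(n,a_1)\le K$.

\begin{lemma}\label{lem:spread}
Let $D:=k^2(5/4)^r\Lambda/m$. With integrals over $[0,1)^r$, the following hold.
\begin{enumerate}
\item[(a)] $\int(\rho^K-1)^2\le2k/K+(10+2\ln K)D$.
\item[(b)] If $r\ge2$ and $L_1=L_2$, then $\int(\rho-1)^2\le12D$.
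\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1:} One coordinate. Given $n$, the coordinates of $\bth$ are
independent, and $\theta_j$ modulo $1$ has the density
\[
\rho_{n,j}(y)=\frac{\#\{a\in\Zbb:|y-a/n|\le\delta_j/2\}}{n\delta_j}.
\]
We use this formula for all positive integers $n$. The Fourier coefficient of
$\rho_{n,j}$ at $h\ne0$ is $\sin(\pi h\delta_j)/(\pi h\delta_j)$ if $n\mid h$, and
zero otherwise. For $\ell=\lcm(n,n')$, Parseval's identity gives
$\int\rho_{n,j}\rho_{n',j}=\int\rho_{\ell,j}^2$. The numerator of $\rho_{\ell,j}$ has
mean $\ell\delta_j$, and almost everywhere it equals $\lfloor\ell\delta_j\rfloor$ or
$\lfloor\ell\delta_j\rfloor+1$. Hence
\[
\int_0^1\rho_{n,j}\rho_{n',j}=F(\ell\delta_j),\qquad
F(y):=1+\frac{\{y\}(1-\{y\})}{y^2},
\]
where $\{y\}$ is the fractional part. We have $F(y)=1/y$ for $y\le1$, and always
$F(y)\le1+1/(4y^2)$. In particular $F(y)\le\frac54\max\{1,1/y\}$.

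\textbf{Step 2:} Reduction to pairs of denominators. By~\eqref{eq:pi}, an integer
$t$ divides $n$ with probability at most $k/t$. It then divides $a_1$ with
probability $1/t$. So $1-\int\rho^K\le\sum_{t>K}k/t^2\le k/K$. Write
$\rho^K=\sum_n\pi_n\rho^K_n$ by conditioning on $n$, and put
$J(n,n'):=\int\rho_n^K\rho_{n'}^K$. Then
\begin{equation}\label{eq:pairs}
\int(\rho^K-1)^2\le\frac{2k}K
+2\sum_{n\le n'}\pi_n\pi_{n'}\max\{J(n,n')-1,0\},
\qquad J(n,n')\le\prod_{j=1}^rF(\ell\delta_j).
\end{equation}
We write $n=gs$ and $n'=gt$ with coprime $s\le t$. Then $\ell=gst=n's$ and
$g\le m/t$.

\textbf{Step 3:} Pairs with $\ell\delta_1\le1$. On the circle, distinct points
$a_1/n$ and $a_1'/n'$ are at least $1/\ell\ge\delta_1$ apart. So only equal fractions
contribute to $J(n,n')$. Equality means $a_1t=a_1's$, which forces
$t\mid\gcd(n',a_1')$. Hence $J(n,n')=0$ for $t>K$.

For $t\le K$, we use $F(\ell\delta_1)=mL_1/(n's)$ and
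$F(\ell\delta_j)\le\frac54mL_j/n'$ for $j\ge2$. Together with~\eqref{eq:pi}, this gives
\begin{equation}\label{eq:near}
\pi_n\pi_{n'}J(n,n')\le\frac{kgs}{m^2}\cdot\frac km\Big(\frac{n'}m\Big)^r
\cdot\Big(\frac54\Big)^r\Big(\frac m{n'}\Big)^r\frac\Lambda s=\frac{Dg}{m^2}.
\end{equation}
The sum over $g\le m/t$, $s\le t$ and $t\le K$ is at most
$D\sum_{t\le K}1/t\le D(1+\ln K)$.

\textbf{Step 4:} Pairs with $\ell\delta_1>1$. Here $n's>mL_1$, so $s>L_1$. Put
$\xi:=(\ell\delta_1)^{-2}<1$. Since $\delta_1$ is the smallest $\delta_j$, convexity
gives $J(n,n')-1\le(1+\xi/4)^r-1\le(5/4)^r\xi$. The contribution of the pair is
therefore at most
\[
\frac{k^2g^2st}{m^4}\Big(\frac54\Big)^r\frac{m^2L_1^2}{(gst)^2}
=k^2\Big(\frac54\Big)^r\frac{L_1^2}{m^2st}.
\]
There are at most $m/t$ values of $g$, and
$\sum_{s>L_1}\sum_{t\ge s}1/(st^2)\le\sum_{s>L_1}2/s^2\le4/L_1$. As $L_1\le\Lambda$,
these pairs contribute at most $4D$. With~\eqref{eq:pairs} and Step~3, this proves~(a).

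\textbf{Step 5:} Proof of (b). For $K\ge m$ we have $\rho^K=\rho$, so we let
$K\to\infty$ in~\eqref{eq:pairs}. In Step~3 we now also have
$F(\ell\delta_2)=mL_2/(n's)$ and $\pi_n\le k(gs)^2/m^3$. The bound~\eqref{eq:near}
improves to $Dg^2/m^3$. Its sum over all $g,s,t$ is at most $D\sum_t t^{-2}\le2D$.
The total is at most $2(2D+4D)$.
\end{proof}

\textbf{Removing the perturbation.} Let $V$ be the event that some nonzero
$(z_0,\bz)\in\Zbb^k$ satisfies
\begin{equation}\label{eq:bad}
nz_0+\ba\cdot\bz\ge0\qquad\text{and}\qquad z_0+\bth\cdot\bz+H(\bz)\le0 .
\end{equation}
This event does not depend on $S$. If $\bth\in G$ and $V$ fails, then the point
$(x_0,\bx)$ in~\eqref{eq:curved} is the unique maximizer of $(n,\ba)$ on $S$. Hence
\begin{equation}\label{eq:success}
\Pr\big((n,\ba)\text{ is isolating for }S\big)\ge\int_G\rho-\Pr(V).
\end{equation}

\begin{lemma}\label{lem:round}
$\Pr(V)\le2k(3/2)^r\Lambda/m$.
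\end{lemma}

\begin{proof}
The real solutions of~\eqref{eq:bad} form a convex set containing the origin. So if
$V$ occurs, there is a primitive solution $(z_0,\bz)$, that is, an integer solution
whose entries have no common factor. It has $\bz\ne\boldsymbol0$, since
otherwise~\eqref{eq:bad} forces $z_0=0$. With $Y:=-\bv\cdot\bz-H(\bz)$,
condition~\eqref{eq:bad} reads
\begin{equation}\label{eq:window}
0\le z_0+\ba\cdot\bz/n\le Y .
\end{equation}
Fix $\bz\ne\boldsymbol0$ and $\bv$. We bound the probability that some $z_0$
completes $\bz$ to a primitive solution.

\textbf{Case 1:} The middle term of~\eqref{eq:window} is positive. Given $n$, let
$g:=\gcd(n,z_1,\dots,z_r)$. Modulo $1$, the number $\ba\cdot\bz/n$ is uniform on the
multiples of $g/n$, each having probability $g/n$. The interval $(0,Y]$ contains
at most $\max\{Y,0\}\,n/g$ such multiples. So this case has probability at most
$\max\{Y,0\}$.

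\textbf{Case 2:} The middle term is zero. Then $Y\ge0$, and
$t:=\gcd(z_1,\dots,z_r)$ divides $nz_0$. Primitivity gives $t\mid n$. For such $n$,
the probability that $n\mid\ba\cdot\bz$ is $t/n$. By~\eqref{eq:pi}, this case has
probability at most $\sum_{n:\,t\mid n}\pi_nt/n\le k/m$ if $Y\ge0$, and zero otherwise.

The two cases together have probability at most
$\big(\frac1{6m}+\frac km\big)e^{6mY}\le\frac{2k}me^{6mY}$. We now average over
$\bv$. The inequality $\sinh(y)/y\le e^{y^2/6}$ gives
$\mathbb E\,e^{cv_j}\le e^{c^2\delta_j^2/24}$ for real $c$. Therefore
\[
\mathbb E\,e^{6mY}\le\prod_{j=1}^r
\exp\Big(\frac{3z_j^2}{2L_j^2}-\frac{3z_j^2}{L_j^2}\Big)
=\prod_{j=1}^r\exp\Big(-\frac{3z_j^2}{2L_j^2}\Big).
\]
For $L\ge1$, Poisson summation gives
\[
\sum_{z\in\Zbb}e^{-3z^2/(2L^2)}
=L\sqrt{2\pi/3}\,\sum_{h\in\Zbb}e^{-2\pi^2L^2h^2/3}
\le1.45\cdot1.01\,L<\tfrac32L .
\]
A union bound over $\bz$ finishes the proof.
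\end{proof}

The three lemmas combine as follows.

\begin{theorem}\label{thm:isolate}
Let $m$ be an integer with $m\ge64(p_1\cdots p_r)^{1/(r+2)}$ and $p_j\ge m$ for all
$j$. Then every nonempty finite set $S$ as in~\eqref{eq:S} has an isolating vector
in $[m]^{r+1}$.
\end{theorem}

\begin{proof}
Order the $p_j$ nonincreasingly and take $L_j:=\sqrt{3p_j/m}\ge1$. Then
$\varepsilon_j\le\frac1{64}+\frac13<0.35$, so $\gamma:=\vol(G)\ge0.65^r$ by
Lemma~\ref{lem:curved}. The hypothesis on $m$ gives
\[
\frac\Lambda m=\frac{3^{r/2}(p_1\cdots p_r)^{1/2}}{m^{(r+2)/2}}
\le\frac1{64}\Big(\frac{\sqrt3}8\Big)^r .
\]
Let $K:=16^r$ and $\chi:=\int(\rho^K-1)^2$. By the Cauchy--Schwarz inequality,
\[
\int_G\rho\ge\int_G\rho^K\ge\gamma-\sqrt{\gamma\chi}\ge\frac{\gamma-\chi}2 .
\]
In view of~\eqref{eq:success}, it suffices to show that $\chi+2\Pr(V)<0.65^r$. We
have $10+2\ln K\le8k$, as well as $\frac54\cdot\frac{\sqrt3}8<0.42\cdot0.65$ and
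$\frac32\cdot\frac{\sqrt3}8<0.5\cdot0.65$. Lemmas~\ref{lem:spread}(a)
and~\ref{lem:round} therefore give
\[
\frac{\chi+2\Pr(V)}{0.65^r}\le\frac{2k}{10.4^r}+\frac{k^3}8\,0.42^r+\frac k{16}\,0.5^r ,
\qquad k=r+1 .
\]
The right side is below $0.87$ for $r=1$ and below $0.70$ for $r=2$. From $r=2$ on,
each of its three terms decreases; for the middle one, note that
$(4/3)^3\cdot0.42<1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every box $X$ as in~\eqref{eq:box}, the codebook $\{1,\dots,\lceil64Q\rceil\}$
is universal on $X$. Consequently $Q/4\le W(X)\le\lceil64Q\rceil$.
\end{theorem}

\begin{proof}
Put $m:=\lceil64Q\rceil$. Let $k$ be the largest index with $q_k>m$, or $k:=1$ if
there is none. We claim that every nonempty $S\subseteq X_k$ has an isolating
vector in $[m]^k$. If $k=1$, the weight $1$ is isolating. If $k\ge2$, apply
Theorem~\ref{thm:isolate} with $(p_1,\dots,p_r)=(q_2,\dots,q_k)$; its hypotheses
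hold by the definitions of $Q$ and $k$. By Lemma~\ref{lem:dual}(c), $[m]$ is
universal on $X_k$. If $k<d$, then $q_{k+1}\le m$, and Lemma~\ref{lem:extend}
extends universality to $X$. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

For equal ranges, the same threshold holds for isolation itself.

\begin{corollary}\label{cor:cube}
Let $X=\{0,\dots,q-1\}^d$, so that $Q=q^{(d-1)/(d+1)}$, and let $m$ be a positive
integer. If $m\ge64Q$, every nonempty $S\subseteq X$ has an isolating vector in
$[m]^d$. If $m<Q/4$, some nonempty $S\subseteq X$ has none in $\{-m,\dots,m\}^d$.
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:copy} if $q\le m$, and Theorem~\ref{thm:isolate}
otherwise. The second follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:dual}(c).
\end{proof}

\begin{remark}
Apply Corollary~\ref{cor:cube} to the exponent vectors of a nonzero polynomial $P$
in $d$ variables with individual degrees below $q$, over any field. It gives
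$\bw\in[\lceil64Q\rceil]^d$ with $P(t^{w_1},\dots,t^{w_d})\ne0$. The generating
polynomial of a ghost shows that, over $\Rbb$, exponents below $Q/4$ do not suffice.
\end{remark}

\section{Single Neuron, Random Weights}
\label{sec:random}

In algorithms the set $S$ is unknown, and the weights are drawn at random. The same
lemmas show that the exponent does not change.

\begin{theorem}\label{thm:random}
Let $d,q\ge2$ and $m\ge1$, and let $S\subseteq\{0,\dots,q-1\}^d$ be nonempty. If
$\bw$ is uniform in $[m]^d$, then
\[
\Pr(\bw\text{ is not isolating for }S)\le\frac{20\,d\,q^{(d-1)/(d+1)}}m .
\]
\end{theorem}

\begin{proof}
Put $\kappa:=q^{1/(d+1)}$, so that $Q=\kappa^{d-1}$ and $q=\kappa^2Q$. We may assume
that $m>20dQ$.

\textbf{Case 1:} $d=2$. A vector that is not isolating is a multiple of the
primitive outer normal $(a_1,a_2)$ of an edge of the convex hull of $S$, where
$a_1,a_2\ge1$. (If the hull is a segment, we count it as an edge.) The edge vector
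is a nonzero integer multiple of $(a_2,-a_1)$. These edges form a monotone chain, so
their heights $h:=\max\{a_1,a_2\}$ sum to at most $2q$. A normal of height $h$ has
at most $m/h$ multiples in $[m]^2$, and at most $2h$ normals have height $h$. Heights
$h\le Q$ thus account for at most $2Qm$ vectors. Larger heights account for at most
$\sum mh/Q^2\le2qm/Q^2=2Qm$ vectors. The probability is at most $4Q/m$.

\textbf{Case 2:} $d\ge3$ and $\kappa<2$. Then $q<4Q<m$. By Lemma~\ref{lem:copy}, the
probability is at most $d(q-1)/m<4dQ/m$.

\textbf{Case 3:} $d\ge3$ and $\kappa\ge2$. Use the setting of Section~\ref{sec:high}
with $k=d$, $p_j=q$ and $L_j=\kappa/2$. Then $\Lambda=Q/2^r$ and
$\varepsilon_j\le(1+4Q)/m\le5Q/m<1$. By Lemma~\ref{lem:curved}, the complement of
$G$ in $[0,1)^r$ has volume $\beta\le5dQ/m$. With $\chi:=\int(\rho-1)^2$, the
Cauchy--Schwarz inequality gives
\[
1-\int_G\rho\le\beta+\sqrt{\beta\chi}\le\tfrac32\beta+\tfrac12\chi .
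\]
By~\eqref{eq:success} and Lemmas~\ref{lem:spread}(b) and~\ref{lem:round}, the
fraction of vectors in $\Omega$ that are not isolating is at most
\[
\Big(7.5+6d\,(5/8)^{d-1}+2\,(3/4)^{d-1}\Big)\frac{dQ}m<\frac{16dQ}m ,
\]
since the bracket is largest at $d=3$. The set $\Omega$ consists of the vectors in
$[m]^d$ whose first entry is maximal. By symmetry, the same bound holds for each of
the $d$ positions of a maximal entry, and the resulting $d$ sets cover $[m]^d$.
Finally, $d|\Omega|\le m^d+dm^{d-1}\le1.05\,m^d$ and $16\cdot1.05<20$.
\end{proof}

\begin{remark}
By Corollary~\ref{cor:cube}, the probability can equal $1$ whenever $m<Q/4$. So the
exponent of $q$ is optimal for each $d$. For fixed $q$ the factor $d$ is needed as
well. Indeed, the set of unit vectors has exactly $d\sum_{i<m}i^{d-1}$ isolating
vectors~\cite{faber}, so its failure probability is asymptotic to $d/(2m)$ as
$m\to\infty$.
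\end{remark}

\section{Remove Equal Spacing From the Codebook}
\label{sec:free}

Weights can also be stored as indices into a table of real numbers. Then only the
size of the codebook matters, and the optimum has a closed form.

\begin{theorem}\label{thm:free}
The least size of a codebook that is universal on $X$ is
$h:=\max\{k\le d:q_k\ge k\}$. For equal ranges, $h=\min\{q,d\}$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} $h$ levels suffice. Let $A:=\{1,q_1,\dots,q_1^{h-1}\}$. The linear
form with coefficients $(1,q_1,\dots,q_1^{h-1})$ is injective on $X_h$, so $A$ is
universal on $X_h$. If $h<d$, then $q_{h+1}\le h=|A|$, and Lemma~\ref{lem:extend} applies.

\textbf{Step 2:} Fewer levels fail. For each permutation $\tau$ of
$\{0,\dots,h-1\}$, the point $(\tau(0),\dots,\tau(h-1),0,\dots,0)$ lies in $X$,
because $q_h\ge h$. Let $\mu$ be the sign of $\tau$ at this point, and zero at all
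points not of this form. If $|A|<h$, then two of the first $h$ entries of any
$\bw\in A^d$ are equal. Exchanging these two coordinates preserves $\bw\cdot\bx$ and
reverses the sign of $\mu$. So $\mu$ is a nonzero ghost.
\end{proof}

\begin{remark}
Let all ranges equal $q$, and let $d\ge q$. By Theorem~\ref{thm:free} and
Lemma~\ref{lem:extend} with $k=1$, a codebook is universal if and only if it has at
least $q$ elements, wherever they lie. In particular, $W(X)=\lfloor q/2\rfloor$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We determined the size of the integer weights that one hidden layer needs on
quantized inputs, up to an absolute constant, for every dimension and every choice
of input ranges. Up to that constant, the dimension count on the boxes $X_k$ is the
only obstruction. With equal ranges, the weights can be smaller than the inputs by a
factor of order $q^{2/(d+1)}$ and no more. This factor is a power of $q$ in fixed
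dimension, and it is bounded once $d\ge\log_2q$. The same argument gave the optimal
exponent in the isolation lemma for integer points.

We did not optimize the constants $\frac14$ and $64$, and the sharp constant remains
open. Theorem~\ref{thm:random} has the right order in $q$ for fixed $d$ and in $d$
for fixed $q$, but we do not know the best bound when both grow.

\end{document}
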